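\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[bookmarksnumbered,plainpages]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Irrational Eigenvalues of Kendall $\tau$ Coset Matrices]{Irrational Eigenvalues of Two-Part Kendall $\tau$ Coset Matrices and of the Heisenberg Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B25; 05C50; 11R06; 82B23}
\keywords{Kendall $\tau$-distance, Young subgroups, integer eigenvalues, Heisenberg chain, transfer matrix.}

\begin{abstract}
We study rational eigenvalues of the coset matrices that are used to bound permutation codes of minimum Kendall $\tau$-distance $3$, for Young subgroups of $S_n$ with two parts. Combining commuting transfer matrices with the integrality of their value at $(\sqrt5-1)/2$, we prove that for all sufficiently large $n$ the algebraic conjugates of every eigenvalue have mean greater than $-n/8$. So every eigenvalue that is at most $-n/8$ is irrational, while the spectrum reaches at least as low as $(5-n)/4$. The method also shows that the ground-state energy of the spin-$\frac12$ Heisenberg antiferromagnet is irrational on every path with $n\geq50$ sites and on every cycle of even length $n\geq6$. The invertibility conjecture of Abdollahi et al., which motivates this work, is not settled.
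\end{abstract}
\maketitle

\section{Introduction}
In rank modulation \cite{jiang}, data are stored as elements of the symmetric group $S_n$, and an elementary error is one of the adjacent transpositions $s_i=(i,i+1)$. The word metric of $s_1,\dots,s_{n-1}$ is the Kendall $\tau$-distance. A ball of radius one has $n$ elements, so the largest size $P(n,3)$ of a code of minimum distance $3$ is at most $(n-1)!$, with equality exactly when a $1$-perfect code exists.

The \emph{coset matrix} of a subgroup $H$ of $S_n$ is the matrix of $1+s_1+\dots+s_{n-1}$ acting on the right cosets of $H$. Edelman and White \cite{white} showed that there is no $1$-perfect code if this matrix is invertible and $n\nmid|H|$; see also \cite{BE}. Abdollahi et al.\ \cite{A} used coset matrices as the constraint matrices of integer programs that bound $P(n,3)$. They conjectured that the coset matrix of the Young subgroup of shape $(p-1,p-1,2)$ is invertible for every prime $p\geq3$. By Young's rule, this would imply that the coset matrix $M_{n,k}$ of $S_{n-k}\times S_k$ is invertible for $n=2p$ and every $k$.

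For $k<n/4$ the matrix $M_{n,k}$ is strictly diagonally dominant. For $k$ near $n/2$ and $n$ large it is indefinite, and invertibility becomes an arithmetic question: can a given integer in the interior of the spectral range be an eigenvalue? Integer eigenvalues are frequent when $H$ is trivial \cite{white}. To our knowledge, they have been excluded from the interior of the range only by computation for individual lengths, as in \cite{A} for $n=14,15$.

In this paper we exclude them from an interval of length proportional to $n$, for all $k$ at once. Write $\av(\theta)$ for the mean of the algebraic conjugates of $\theta$, so that $\av(\theta)=\theta$ when $\theta$ is rational. The results are listed in Table \ref{tab}. For comparison, the least eigenvalue of $M_{n,\lfloor n/2\rfloor}$ is at most $(5-n)/4$, and the union of the spectra of the $M_{n,k}$ has no gap longer than $4$ (Remark \ref{range}).

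\begin{table}[!hbp]
\small
\begin{tabular}{|l|l|l|}
\hline
Object & Lengths & Conclusion\\
\hline
any eigenvalue $\theta$ of any $M_{n,k}$ & $n\geq50$ & $\av(\theta)>-0.204n-1$\\
\hline
any eigenvalue $\theta$ of any $M_{n,k}$ & $n$ sufficiently large & $\av(\theta)>-n/8$\\
\hline
ground-state energy on the path & $n\geq50$ & irrational\\
\hline
ground-state energy on the cycle & even $n\geq6$ & irrational\\
\hline
\end{tabular}
\caption{The results of Theorem \ref{main}, Corollary \ref{open} and Theorem \ref{cyclic}.}\label{tab}
\end{table}

The last two rows arise because $\bigoplus_kM_{n,k}$ is, up to a rational affine change, the Hamiltonian of the spin-$\frac12$ Heisenberg chain with free ends. The periodic chain corresponds in the same way to the cyclic Kendall $\tau$-metric of \cite{BE}. The number fields generated by Heisenberg energies have been computed for short cycles \cite{MBLLS,BM}, but we know of no earlier irrationality theorem for the ground states of long chains. Such a theorem is not a formal consequence of integrability: the XXZ cycle of odd length has a rational ground-state energy at one special anisotropy \cite{strog}.

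These results fall short of the conjecture of \cite{A}. The excluded interval does not reach the eigenvalue $0$, shapes with three parts are not treated, and we obtain no new bound on $P(n,3)$.

The proof uses Sklyanin's commuting transfer matrices \cite{sklyanin} and their fusion relation \cite{MN}. Both are known, and in Section 2 we derive them in the integral form that we need. The new step is to evaluate the transfer matrix at $x=(\sqrt5-1)/2$. A symmetry exchanges $x$ with its conjugate, so the value is a matrix with integer entries. In Section 3 we show that its eigenvalues are exponentially small at low energy, and a congruence modulo $2$ deals with the possibility that they vanish. Bounding a mean of conjugates by means of a non-zero integer norm is the principle of Smyth's method for the trace problem \cite{smyth}.

\section{Preliminaries}
Let $V=(\mathbb C^2)^{\otimes n}$, with its standard basis and inner product, and let $S_n$ permute the tensor factors. The basis vectors correspond to the subsets of $\{1,\dots,n\}$, and the subsets of size $k$ correspond to the cosets of $S_{n-k}\times S_k$. Hence the matrix of $1+s_1+\dots+s_{n-1}$ on $V$ is $M_n=\bigoplus_{k=0}^nM_{n,k}$. The Heisenberg Hamiltonians of the path and of the cycle are
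\[
\mathcal H_n=\sum_{i=1}^{n-1}\Big(\frac{s_i}2-\frac14\Big),\qquad
\mathcal H_n^{\circ}=\sum_{i=1}^{n}\Big(\frac{s_i}2-\frac14\Big),\qquad\text{where } s_n=(n,1).
\]
Their least eigenvalues are called the ground-state energies.

\begin{rem}\label{range}
Let $e_1,e_2$ be the standard basis of $\mathbb C^2$. Take the tensor product of $\lfloor n/2\rfloor$ copies of $e_1\otimes e_2-e_2\otimes e_1$, followed by $e_1$ if $n$ is odd. The Rayleigh quotient of $s_i$ at this vector is $-1$ if $s_i$ acts inside one of the copies, and is $\frac12$ otherwise. So $M_{n,\lfloor n/2\rfloor}$ has an eigenvalue that is at most $(5-n)/4$. For even $n\geq4$, the same vector shows that $\sum_{i=1}^n(1-s_i)$ has an eigenvalue that is at least $5n/4$.

Next, let $E_m$ be the largest eigenvalue of $m-M_m=\sum_{i<m}(1-s_i)$. As $0\leq1-s_i\leq2$, we have $E_1=0$ and $E_m\leq E_{m+1}\leq E_m+2$. For $m<n$, deleting the term $1-s_m$ from $n-M_n$ and applying Weyl's inequality shows that $n-M_n$ has an eigenvalue in $[E_m,E_m+2]$. Thus consecutive eigenvalues of $M_n$ differ by at most $4$.
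\end{rem}

\begin{defn}\label{deft}
Put $J_1(u)=1$ and $J_{m+1}(u)=(1+us_m)J_m(u)(1+us_m)$. The transfer matrix is the polynomial
\[
t(u)=u^{2n}+(1+u)\sum_{m=1}^nu^{2(n-m)}J_m(u)\in\mathbb Z[S_n][u],
\]
regarded as an operator on $V$.
\end{defn}

It is monic of degree $2n$, its coefficients are symmetric integer matrices, and
\begin{equation}\label{low}
t(0)=1,\qquad t'(0)=2M_n-1 .
\end{equation}

To study $t(u)$, adjoin to $V$ two more factors $\mathbb C^2$, labelled $a$ and $b$. Let $P_{ij}$ exchange the factors $i$ and $j$, and put $R_{ij}(u)=u+P_{ij}$. These operators satisfy the Yang--Baxter equation
$R_{ij}(u)R_{il}(u+v)R_{jl}(v)=R_{jl}(v)R_{il}(u+v)R_{ij}(u)$. Define
\begin{gather*}
T_a(u)=R_{an}(u)\cdots R_{a1}(u),\qquad \widetilde T_a(u)=R_{a1}(u)\cdots R_{an}(u),\\
U_a(u)=T_a(u)\widetilde T_a(u).
\end{gather*}
We view these as $2\times2$ matrices whose entries are operators on $V$. All traces below are partial traces over the adjoined factors. A partial trace over a space of dimension $d$ increases the operator norm by a factor of at most $d$.

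\begin{prop}\label{transfer}
The following hold on $V$.
\begin{enumerate}
\item $2t(u)=\tr_aU_a(u)$. In particular, $\|t(u)\|\leq|1+u|^{2n}$ if $\re u=0$.
\item $t(u)t(v)=t(v)t(u)$.
\item $t(-1-u)=t(u)$.
\item There is an operator-valued polynomial $t_2(u)$ such that
\[
(1-4u^2)\,t(u)\,t(-u)=(1-u^2)^{2n+1}-u^{2n+2}\,t_2(u),
\]
and $\|t_2(u)\|\leq3|1+u|^{2n}$ if $\re u=\frac12$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $U_a^{(m)}$ be the operator $U_a(u)$ formed with the factors $1,\dots,m$ only, so that $U_a^{(m)}=R_{am}U_a^{(m-1)}R_{am}$ and $U_a^{(0)}=1$. Expanding both factors $R_{am}$ gives
\[
\tr_aU_a^{(m)}=u^2\tr_aU_a^{(m-1)}+(2u+2)\,U_m^{(m-1)},
\]
where in $U_m^{(m-1)}$ the factor $m$ plays the role of $a$. We have $U_{m+1}^{(m-1)}=s_mU_m^{(m-1)}s_m$ and $(u+s_m)s_m=1+us_m$, so $U_m^{(m-1)}=J_m(u)$ by induction. This proves the identity. The bound holds because $R_{aj}(u)$ is normal with eigenvalues $u\pm1$.

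(2) Applying the Yang--Baxter equation at the factors $n,n-1,\dots,1$ in turn, we obtain
\begin{equation}\label{yb}
\widetilde T_a(u)R_{ab}(u+v)T_b(v)=T_b(v)R_{ab}(u+v)\widetilde T_a(u).
\end{equation}
For $2\times2$ matrices $X,Z$ with operator entries, direct expansion gives
\begin{equation}\label{trace}
\tr_{ab}\big[R_{ab}(y)X_aR_{ab}(z)Z_b\big]=yz\,\tr X\,\tr Z+(y+z+2)\tr(XZ).
\end{equation}
Take $X=U(u)$, $Z=U(v)$, $z=u+v$ and $y=-z-2$. Then \eqref{yb} yields
\begin{equation}\label{prod}
-4z(z+2)\,t(u)t(v)=\tr_{ab}\big[R_{ab}(-z-2)\,T_a(u)T_b(v)\,R_{ab}(z)\,\widetilde T_a(u)\widetilde T_b(v)\big].
\end{equation}
Both $T_a(u)T_b(v)$ and $\widetilde T_a(u)\widetilde T_b(v)$ are ordered products of the $n$ operators $W_j=R_{aj}(u)R_{bj}(v)$. For $u-v\neq\pm1$, conjugation by $R_{ab}(u-v)$ turns $W_j$ into $R_{bj}(v)R_{aj}(u)$, fixes the two factors $R_{ab}$, and preserves the partial trace. Exchanging the names $a$ and $b$, we see that the right side of \eqref{prod} is symmetric in $u$ and $v$. This proves (2).

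(3) Put $X^\sharp=\tr X-X$. This is the transpose of the $2\times2$ matrix $X$, conjugated by $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. So $\sharp$ reverses a product when the entries of different factors commute, and $\tr(X^\sharp Z^\sharp)=\tr(XZ)$ always. Since $R_{aj}(u)^\sharp=-R_{aj}(-1-u)$, we get
\[
2t(-1-u)=\tr\big(\widetilde T(u)^\sharp\,T(u)^\sharp\big)=\tr\big(\widetilde T(u)T(u)\big).
\]
Now set $v=u$ in \eqref{yb}, multiply on the left by $P_{ab}$, and apply \eqref{trace} with $y=0$ to both sides. The result is $(2u+2)\tr(\widetilde TT)=(2u+2)\tr(T\widetilde T)$, and (3) follows.

(4) Take $v=u-1$ in \eqref{prod}. By (3) the left side is $4(1-4u^2)t(u)t(-u)$. Moreover
\[
W_j=u(u-1)+(u-1)P_{aj}+uP_{bj}+P_{aj}P_{bj},
\]
and $P_{aj}P_{bj}=P_{bj}P_{ab}=P_{ab}P_{aj}$. Let $\Pi_\pm=(1\pm P_{ab})/2$. As $\bigwedge^3\mathbb C^2=0$, we have $(P_{aj}+P_{bj})\Pi_-=\Pi_-$. Therefore
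\[
W_j\Pi_-=(u^2-1)\Pi_-,\qquad \Pi_+W_j=uL_j\Pi_+,\qquad\text{where } L_j=u-1+P_{aj}+P_{bj}.
\]
Thus every factor on the right of \eqref{prod} is block triangular with respect to $\Pi_-$ and $\Pi_+$. The first diagonal block contributes $(-2u-2)(2u-2)(u^2-1)^{2n}$. The second contributes $-4u^{2n+2}t_2(u)$, where $t_2(u)$ is the partial trace of $L_n\cdots L_1L_1\cdots L_n$ over the three-dimensional space $\mathrm{Sym}^2\mathbb C^2$. This gives the identity. On the range of $\Pi_+$, the self-adjoint operator $P_{aj}+P_{bj}$ has eigenvalues $2$ and $-1$. So there $L_j$ is normal with eigenvalues $u+1$ and $u-2$, which have equal modulus if $\re u=\frac12$. This completes the proof.
\end{proof}

By Proposition \ref{transfer}(2), the coefficients of $t(u)$ can be diagonalized simultaneously.

\begin{defn}
An eigenpolynomial is a polynomial $\lambda(u)$ such that $t(u)w=\lambda(u)w$ for some non-zero $w\in V$ and all $u$. We put $\theta_\lambda=(\lambda'(0)+1)/2$.
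\end{defn}

By \eqref{low}, the numbers $\theta_\lambda$ are exactly the eigenvalues of $M_n$.

\begin{lem}\label{arith}
Let $\lambda$ be an eigenpolynomial.
\begin{enumerate}
\item $\lambda(u)=q(u^2+u)$, where $q$ is a monic polynomial whose coefficients are real algebraic integers.
\item Every Galois conjugate of $\lambda$ is an eigenpolynomial.
\item All roots of $\lambda$ are simple.
\end{enumerate}
\end{lem}

\begin{proof}
The coefficients of $\lambda$ are simultaneous eigenvalues of symmetric integer matrices. Hence they are real algebraic integers, and (2) holds. By Proposition \ref{transfer}(3), $\lambda$ is a polynomial in $u^2+u$. Repeated division by the monic polynomial $u^2+u$ gives (1).

Since $(1+us_m)^2\equiv(1+u)^2\pmod 2$, we have $J_m(u)\equiv(1+u)^{2m-2}\pmod2$. Summing the geometric series in Definition \ref{deft}, we find
\[
t(u)\equiv h(u):=(1+u)^{2n+1}+u^{2n+1}\pmod{2\,\mathbb Z[S_n][u]}.
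\]
So the coefficients of $(\lambda-h)/2$ are algebraic integers. Over $\mathbb F_2$ we have $h-uh'=(1+u)^{2n}$ and $h(1)=1$, so $h$ is separable. As $\lambda$ is monic, its discriminant is non-zero modulo any prime above $2$. This proves (3).
\end{proof}

\section{Results}
Throughout this section $\varphi=(1+\sqrt5)/2$ and $x=1/\varphi$. Thus
\[
x^2+x=1,\qquad 1+x=\varphi,\qquad 1+2x=\sqrt5 .
\]
To an eigenpolynomial $\lambda$ we attach the real rational function
\[
F(u)=\frac{(1+2u)\,\lambda(u)}{(1+u)^{2n+1}} .
\]
By \eqref{low} and Proposition \ref{transfer}(1),
\begin{equation}\label{F}
F(0)=1,\quad F'(0)=-2(n-\theta_\lambda),\quad F(\infty)=2,\quad |F(i\beta)|\leq2\quad(\beta\in\mathbb R).
\end{equation}
We first show that the zeros of $F$ keep away from the origin. This will allow us to bound $F(x)$ in terms of $F'(0)$.

\begin{lem}\label{strip}
If $|\re u|\leq\frac12$, then $|1-F(u)F(-u)|\leq3\,|\tan(\pi u/2)|^{2n+2}$.
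\end{lem}

\begin{proof}
The rational function $Y(u)=1-F(u)F(-u)$ is even, and it is bounded on the strip $|\re u|\leq\frac12$. By Proposition \ref{transfer}(4), it is an eigenvalue of $u^{2n+2}(1-u^2)^{-2n-1}t_2(u)$. So it vanishes to order at least $2n+2$ at $0$. On the line $\re u=\frac12$ we have $|u|=|1-u|$, and hence $|Y(u)|\leq3|u|/|1+u|\leq3$. By evenness the same bound holds on $\re u=-\frac12$.

The only zero of $\tan(\pi u/2)$ in the strip is a simple zero at $0$. Its modulus is $1$ on the boundary and tends to $1$ at both ends. Therefore $Y(u)/\tan^{2n+2}(\pi u/2)$ is holomorphic and bounded on the strip, and the Phragm\'en--Lindel\"of principle bounds it by $3$.
\end{proof}

For $s>0$ and $\re\zeta>0$, let $G(s,\zeta)=\log\big|(s+\overline\zeta)/(s-\zeta)\big|$ be the Green function of the right half-plane.

\begin{lem}\label{green}
Let $(\gamma,\alpha_0,\beta_0)$ be either $(\frac25,0.47,0.84)$, or $(\frac37,\alpha_0,1)$ with $\alpha_0<\frac12$ sufficiently close to $\frac12$. Then $x/(x^2+\beta^2)\geq\gamma/\beta^2$ for $|\beta|\geq\beta_0$, and
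\[
G(x,\zeta)\geq2\gamma\re(1/\zeta)
\]
for all $\zeta=\alpha+i\beta\neq x$ with $\alpha>0$ such that $\alpha\geq\alpha_0$ or $|\beta|\geq\beta_0$. Moreover,
\begin{equation}\label{elem}
\log\frac{1+\xi}{1-x^3\xi}\geq\frac67\,\xi\qquad(0\leq\xi\leq4).
\end{equation}
\end{lem}

\begin{proof}
The function $xr/(x^2+r)$ increases with $r$. At $r=\beta_0^2$ it equals $0.4009\ldots$ in the first case and $0.4472\ldots$ in the second. This gives the first assertion. With $r=|\zeta|^2$ we have
\[
\frac{G(x,\zeta)}{2\re(1/\zeta)}=\Phi(\alpha,r):=\frac r{2\alpha}\artanh\frac{2x\alpha}{x^2+r}.
\]
Since $\artanh(z)/z$ increases from $1$ on $(0,1)$, the function $\Phi$ increases with $\alpha$ and is at least $xr/(x^2+r)$. So it remains to prove that $\Phi(\alpha_0,r)\geq\gamma$ for $\alpha_0^2\leq r\leq1$.

Put $\xi=1/r$, $A=2x\alpha+x^2$ and $B=2x\alpha-x^2$. For $0.47\leq\alpha\leq\frac12$ we have $0<B<\alpha^2$, and $\Phi(\alpha,r)>\gamma$ is equivalent to
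\[
g(\xi):=\log\frac{1+A\xi}{1-B\xi}-4\alpha\gamma\xi>0 .
\]
Here $g(0)=0$, and on $[0,1/B)$ the derivative $g'$ is negative exactly between the two roots of the quadratic equation $(1+A\xi)(1-B\xi)=x/\gamma$. So $g$ is positive on $(0,1/B)$ as soon as it is positive at the larger root $\xi_+$. The rounded values are
\[
\begin{array}{cc|cccc}
\alpha&\gamma&A&B&\xi_+&g(\xi_+)\\ \hline
0.47&2/5&0.962918&0.198986&3.0561&0.0105\\
1/2&3/7&1&0.236068&2.4814&0.0019
\end{array}
\]
The first row settles the first case. In the second row $B=x-x^2=x^3$, which gives \eqref{elem}. It also gives $\Phi(\frac12,r)>\frac37$ on the compact interval $0.24\leq r\leq1$, and the second case follows by continuity.
\end{proof}

\begin{thm}\label{main}
Let $0\leq k\leq n$ and let $\theta$ be an eigenvalue of $M_{n,k}$.
\begin{enumerate}
\item If $n\geq50$, then $\av(\theta)>-0.204n-1$.
\item There is an absolute constant $n_0$ such that $\av(\theta)>-n/8$ if $n\geq n_0$.
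\end{enumerate}
In particular, for $n\geq n_0$ the matrix $M_{n,k}+cI$ is invertible for every rational number $c\geq n/8$.
\end{thm}

\begin{proof}
Fix one of the two triples of Lemma \ref{green}. Assume that $n\geq50$ and that
\begin{equation}\label{large}
2(n+1)\frac{\cos\pi\alpha_0}{\cosh\pi\beta_0}>\log3 .
\end{equation}
For the first triple the quotient exceeds $0.0133$, so \eqref{large} holds for all $n\geq50$. For the second it holds for all sufficiently large $n$.

Let $\lambda(u)=q(u^2+u)$ be any eigenpolynomial. For $u=\alpha+i\beta$ with $|\alpha|\leq\alpha_0$ and $|\beta|\leq\beta_0$,
\[
\Big|\tan\frac{\pi u}2\Big|^2=\frac{\cosh\pi\beta-\cos\pi\alpha}{\cosh\pi\beta+\cos\pi\alpha}
\leq\exp\Big(-\frac{2\cos\pi\alpha_0}{\cosh\pi\beta_0}\Big).
\]
By \eqref{large} and Lemma \ref{strip}, $F$ has no zero in this rectangle. Hence Lemma \ref{green} applies to every zero $\zeta\neq x$ of $F$ in the open right half-plane. For real $|\beta|\leq1$ we have $|F(i\beta)|^2=F(i\beta)F(-i\beta)$. As $\tanh(\pi/2)<0.92$ and $n\geq50$, Lemma \ref{strip} gives
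\[
\big|1-|F(i\beta)|^2\big|\leq3(\pi\beta/2)^2\,0.92^{100}\leq0.002\beta^2,
\]
and therefore
\begin{equation}\label{flat}
\big|\log|F(i\beta)|\big|\leq0.002\beta^2\qquad(|\beta|\leq1).
\end{equation}

The Poisson--Jensen formula for the right half-plane states that, for $s>0$,
\begin{equation}\label{PJ}
\log|F(s)|=-\sum_\zeta G(s,\zeta)+\frac1\pi\int_{\mathbb R}\frac{s}{s^2+\beta^2}\log|F(i\beta)|\,d\beta,
\end{equation}
where $\zeta$ runs over the zeros of $F$ with $\re\zeta>0$. By \eqref{F} and \eqref{flat}, the function $\beta^{-2}\log|F(i\beta)|$ is integrable. Dividing by $s$ and letting $s\to0$, we obtain
\begin{equation}\label{PJ0}
-2(n-\theta_\lambda)=-2\sum_\zeta\re\frac1\zeta+\frac1\pi\int_{\mathbb R}\frac{\log|F(i\beta)|}{\beta^2}\,d\beta .
\end{equation}
Put $\kappa(\beta)=x/(x^2+\beta^2)-\gamma/\beta^2$ and
\[
I=\frac1\pi\int_{\mathbb R}\kappa(\beta)\log|F(i\beta)|\,d\beta .
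\]
The set where $\kappa\geq0$ contributes at most $\log2$ to $I$, by \eqref{F}. On its complement $|\beta|<1$ and $|\kappa(\beta)|\leq\gamma/\beta^2$, so by \eqref{flat} the complement contributes at most $0.001$. Thus $I<0.7$.

Suppose first that $q(1)\neq0$, and put $\nu_\lambda=q(1)$. Then $F(x)=\sqrt5\,\nu_\lambda\,\varphi^{-2n-1}$. Subtracting $\gamma$ times \eqref{PJ0} from \eqref{PJ} at $s=x$ gives
\[
\log|F(x)|+2\gamma(n-\theta_\lambda)=I-\sum_\zeta\Big(G(x,\zeta)-2\gamma\re\frac1\zeta\Big)<0.7 .
\]
Suppose next that $q(1)=0$, and put $\nu_\lambda=q'(1)$. This is non-zero by Lemma \ref{arith}(3), and $2xF'(x)=10x\,\nu_\lambda\,\varphi^{-2n-1}$. Move the term $G(s,x)$ to the left side of \eqref{PJ} and let $s\to x$. The same subtraction now gives
\[
\log|2xF'(x)|+2\gamma(n-\theta_\lambda)<0.7+\frac{2\gamma}x .
\]
We have $\log\varphi<0.4813$, $\log\sqrt5>0.8$, $\log(10x)>1.821$ and $2\gamma/x<1.387$. So in both cases
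\begin{equation}\label{key}
\log|\nu_\lambda|+2\gamma(n-\theta_\lambda)<2n\log\varphi+0.75 .
\end{equation}

Now choose $\lambda$ with $\theta_\lambda=\theta$, and let $K$ be the number field generated by its coefficients. By Lemma \ref{arith}, $\nu_\lambda$ is a non-zero algebraic integer of $K$. For every embedding $\sigma$ of $K$, the polynomial $\sigma\lambda$ is an eigenpolynomial with $\nu_{\sigma\lambda}=\sigma(\nu_\lambda)$ and $\theta_{\sigma\lambda}=\sigma(\theta)$. Average \eqref{key} over these embeddings. The norm of $\nu_\lambda$ is a non-zero integer, so the mean of the first term is non-negative. Since $2\gamma\geq0.8$, it follows that
\[
\av(\theta)>-\Big(\frac{\log\varphi}\gamma-1\Big)n-1 .
\]
The number in parentheses is $0.2030\ldots$ for $\gamma=\frac25$, and is $0.1228\ldots<\frac18$ for $\gamma=\frac37$. This completes the proof.
\end{proof}

\begin{cor}\label{open}
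For every $n\geq50$, the ground-state energy of $\mathcal H_n$ is irrational.
\end{cor}

\begin{proof}
We have $\mathcal H_n=M_n/2-(n+1)/4$. By Remark \ref{range}, the least eigenvalue $\theta$ of $M_n$ satisfies $\theta\leq(5-n)/4\leq-0.204n-1$. So $\theta\neq\av(\theta)$ by Theorem \ref{main}(1).
\end{proof}

Theorem \ref{main} also extends the argument of \cite{white} to a family of completely regular codes of covering radius one. In the notation below, a $1$-perfect code has $(b,c)=(n-1,1)$, so it lies outside this family.

\begin{cor}
Let $n\geq n_0$ and $C\subseteq S_n$. Suppose that each element of $C$ has exactly $b$ Kendall neighbours outside $C$, that each element outside $C$ has exactly $c$ neighbours in $C$, and that $b+c\geq9n/8$. Then, for every $k$, each right coset of $H=S_{n-k}\times S_k$ contains exactly $c|H|/(b+c)$ elements of $C$.
\end{cor}

\begin{proof}
The ball $\{g,gs_1,\dots,gs_{n-1}\}$ contains $n-b$ elements of $C$ if $g\in C$, and $c$ otherwise. Summing over each coset, we see that the vector $z=(|C\cap Hg|)_{Hg}$ satisfies
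\[
\big(M_{n,k}+(b+c-n)I\big)z=c|H|\mathbf 1 .
\]
The stated constant vector is a solution, and the matrix is invertible by Theorem \ref{main}.
\end{proof}

For the ground state of the cycle, the Bethe ansatz can replace Lemma \ref{strip}, and we get a complete answer for even lengths. We use the following classical facts for even $n\geq4$. The largest eigenvalue $E$ of $\sum_{i=1}^n(1-s_i)$ on $V$ is simple \cite{LM}. Its eigenvector is a Bethe vector whose rapidities $v_1,\dots,v_{n/2}$ are real and form a set symmetric about $0$ \cite{YY}. Consequently (see \cite{faddeev}), $E=\sum_j(v_j^2+\frac14)^{-1}$, and $\tr_aT_a(u)$ acts on this vector by the polynomial
\begin{equation}\label{bethe}
\Lambda(u)=(1+u)^n\prod_{j=1}^{n/2}\frac{u-\frac12-iv_j}{u+\frac12-iv_j}
+u^n\prod_{j=1}^{n/2}\frac{u+\frac32-iv_j}{u+\frac12-iv_j}.
\end{equation}

\begin{thm}\label{cyclic}
For every even $n\geq6$, the ground-state energy of $\mathcal H_n^\circ$ is irrational.
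\end{thm}

\begin{proof}
The ground-state energy is $n/4-E/2$. Suppose, for a contradiction, that $E$ is rational. Then $E$ is an integer, so $E\geq\lceil5n/4\rceil$ by Remark \ref{range}. As $E$ is simple, its eigenvector can be taken rational. The coefficients of $\tr_aT_a(u)$ are integer matrices, so $\Lambda\in\mathbb Z[u]$. The symmetry of the rapidities gives $\Lambda(-1-u)=\Lambda(u)$. Since $-1-x$ is the conjugate of $x$, we conclude that $\Lambda(x)\in\mathbb Z$.

At $u=x$ both products in \eqref{bethe} are positive, because $x>\frac12$ and the non-real factors occur in conjugate pairs. Put $\xi_j=(v_j^2+\frac14)^{-1}\in(0,4]$. The $j$-th factor of the first product has squared modulus $(1-x^3\xi_j)/(1+\xi_j)$. So by \eqref{elem} the first product is at most $e^{-3E/7}$. Each factor of the second product has modulus at most $(2x+3)/(2x+1)$, and $x^2(2x+3)/(2x+1)<0.724$. Therefore
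\[
0<\Lambda(x)\leq\varphi^ne^{-3E/7}+0.724^{n/2}.
\]
If $n=6$, then $E\geq8$ and the right side is less than $0.59+0.38$. If $n\geq8$, then $\varphi e^{-15/28}<0.947$ shows that it is less than $0.947^8+0.724^4<0.93$. In either case $\Lambda(x)$ is an integer strictly between $0$ and $1$, which is a contradiction.
\end{proof}

The bound $n\geq6$ cannot be lowered. For $n=4$ one has $E=6$ and $\Lambda(x)=1$.

\section{Conclusion}
The coset method for Kendall $\tau$ codes raises the question of which integers are eigenvalues of coset matrices. For Young subgroups with two parts and all sufficiently large $n$, we have shown that no integer that is at most $-n/8$ is an eigenvalue. The same evaluation of the transfer matrix proves that the ground-state energy of the Heisenberg chain is irrational on paths with at least $50$ sites and on even cycles with at least $6$ sites. To reach the eigenvalue $0$, the proof of Theorem \ref{main} would need $\gamma>\log\varphi=0.4812\ldots$, whereas $\Phi(\frac12,\frac25)<0.429$. The invertibility conjecture of \cite{A} therefore needs a further idea, and we leave it open.

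\end{document}
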